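# Nonlinear autocorrelation created by mixing independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blind source separation by nonlinear autocorrelation presumes that a mixture is less autocorrelated than the best of its sources. We show that this can fail for time-irreversible sources, and we measure by how much. If all nonlinear autocorrelation coefficients of independent stationary sources at a given lag lie in $[0,r]$, those of any mixture are at most $r^2+4/\pi^2$. This value is attained for every $r\le 1/2$, including $r=0$. For coefficients in $[-a,r]$ with $a\le r$, we obtain a bound that is attained at $a=r=1/2,1/3,1/4,\ldots$. For all $a\le 1/2$, the largest coefficient of a mixture falls short of one by an amount of order $\min(1-2a,1-r)$. We also determine which smooth, Gaussian square-integrable nonlinearities are immune to the effect. Finally, we construct two sources on which the one-unit FastNA algorithm, with log cosh and exact expectations, converges to a mixture from most initial vectors.

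*Keywords:* Blind source separation (BSS); Nonlinear autocorrelation; Time irreversibility; Maximal correlation; Numerical radius

## 1. Introduction

Blind source separation (BSS) seeks independent signals of which only linear mixtures are observed. A common strategy is to choose a statistical property that mixing weakens and to maximize it over the outputs of a linear unit.

Several temporal properties have been used in this way, such as predictability [16], nonstationarity of variance [7] and nonlinear autocorrelation [14,15]. Shi and Zhang [15] maximize $E\{G(y(t))G(y(t-\tau))\}$ by a fast fixed-point algorithm (FastNA) and analyze its convergence near a source. They suggest that the precise choice of $G$ matters little. The approach has since been developed for stochastic volatility models [9,10]. It leaves a basic question open: *can mixing create nonlinear autocorrelation, and how much?*

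The closest results are the following. Witsenhausen [18] proved that the maximal correlation, which allows different functions at the two times, does not increase when independent pairs are combined. This rules out creation for time-reversible sources, such as the sign-randomized autoregressions in [15]. However, a single function $G$ cannot detect the direction of time. Koike, Lin and Wang [8] characterized the pairs that are uncorrelated under every common transform, and these need not be independent. Their joint densities correspond to limits of regular tournaments, whose spectra are controlled by Pick's inequality [13]; see Grzesik et al. [4]. That inequality requires an entrywise bound, which general sources do not provide.

In this paper, we prove an inequality of Pick's type that assumes only a lower bound on the nonlinear autocorrelations. It gives a bound for mixtures of any number of independent stationary sources (Theorem 1), which is exact on the parameter ranges listed in Theorem 3. A second bound shows that $-1/2$ is the critical lower limit for the coefficients of the sources (Theorem 2). We then study the choice of $G$ (Theorem 4) and the FastNA iteration with exact expectations (Theorem 5). Spurious solutions of FastICA are well documented [17], but they come from the marginal distributions. The marginals in our last two constructions are exactly Gaussian.

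## 2. Nonlinear autocorrelation of mixtures

### 2.1. Objective function

Let $s_1,\ldots,s_n$ be independent, strictly stationary sources with zero mean and unit variance. After whitening, the output of a unit is $y=\mathbf p^{\mathrm T}\mathbf s$ with $\|\mathbf p\|=1$. We fix a lag $\tau$ and write $y=y(t)$ and $y_\tau=y(t-\tau)$. The objective of [15] and its normalized form are

$$\Psi(\mathbf p)=E\{G(y)G(y_\tau)\},\qquad \rho_G(y)=\operatorname{corr}(G(y),G(y_\tau)). \tag{1}$$

In $\rho_G$, the function $G$ is real and measurable, with $0<\operatorname{Var}G(y)<\infty$. If the marginals are Gaussian, every output is standard Gaussian, so maximizing $\Psi$ is equivalent to maximizing $\rho_G$.

Put $R(s)=\sup_G|\rho_G(s)|$. For $a,r\in[0,1]$, let $\mathcal C(a,r)$ be the class of sources such that

$$-a\le\rho_G(s)\le r\quad\text{for all }G. \tag{2}$$

We study $\Phi(a,r)$, the supremum of $\rho_G(y)$ over all $n$, $\mathbf p$, $G$ and all independent sources in $\mathcal C(a,r)$.

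For a source $s$, let $L_0^2$ be the space of complex, zero-mean, square-integrable functions of $s$. Define a contraction $P$ on this space by

$$\langle Pf,h\rangle=E\{f(s)\overline{h(s_\tau)}\},$$

and write $P=S+\mathrm iK$ with $S$ and $K$ self-adjoint. Since $P$ preserves real functions, (2) is equivalent to $-aI\le S\le rI$, and $R(s)=\|S\|$. The part $K$ changes sign under time reversal and does not enter any $\rho_G(s)$. We also use the numerical radius

$$W(s)=w(P)=\sup_{\|z\|=1}|\langle Pz,z\rangle|\ \ge R(s),$$

which is the analogue of $R$ for complex nonlinearities.

### 2.2. The irreversible part of a source

We first show how $K$ enters a mixture.

**Lemma 1.** *Every output $y$ satisfies*

$$W(y)\le\max_jW(s_j),\qquad R(y)\le\max_j\max\{\|S_j\|,\ \|S_j\|^2+\|K_j\|^2\}. \tag{3}$$

**Proof.** A zero-mean square-integrable function $F(\mathbf s)$ has the orthogonal Hoeffding decomposition [5]

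$$F=\sum_{\emptyset\ne J\subseteq\{1,\ldots,n\}}F_J,\qquad F_J\in\bigotimes_{j\in J}L_0^2(s_j).$$

Let $P_j$ act on the $j$th factor and put $P_J=\prod_{j\in J}P_j$. Independence gives

$$E\{F(\mathbf s)\overline{F(\mathbf s_\tau)}\}=\sum_J\langle P_JF_J,F_J\rangle. \tag{4}$$

If an operator $Q$ commutes with $T$ and $T^*$, then $w(TQ)\le w(T)\|Q\|$ [6]. Hence $w(P_J)\le w(P_j)$ for $j\in J$, which proves the first inequality.

Now let $F$ be real. The term $J=\{j\}$ of (4) has modulus at most $\|S_j\|\|F_J\|^2$. If $J$ contains distinct indices $j,k$, write $P_J=P_jP_kQ$ with $\|Q\|\le1$. The modulus of the corresponding term is at most $\|P_jF_J\|\|P_k^*F_J\|$, and also at most $\|P_kF_J\|\|P_j^*F_J\|$. Averaging the two bounds gives

$$|\langle P_JF_J,F_J\rangle|\le\frac14\sum_{l\in\{j,k\}}\left(\|P_lF_J\|^2+\|P_l^*F_J\|^2\right)=\frac12\sum_{l\in\{j,k\}}\left(\|S_lF_J\|^2+\|K_lF_J\|^2\right).$$

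Summing over $J$ completes the proof. □

Although $S$ does not determine $K$, it restricts $K$, because a joint distribution is nonnegative. To use this, take a unit vector $z=|z|e^{\mathrm i\vartheta}$ in $L_0^2$ and define a positive measure $\mu$ on the circle by

$$\int f\,d\mu=E\{|z(s)||z(s_\tau)|\,f(\vartheta(s)-\vartheta(s_\tau))\}.$$

Its Fourier coefficients are

$$\lambda_k=\int e^{\mathrm ik\theta}d\mu=E\{z_k(s)\overline{z_k(s_\tau)}\},\qquad z_k=|z|e^{\mathrm ik\vartheta}.$$

We have $E|z_k|^2=1$, and (2) gives $\operatorname{Re}\lambda_k\ge|Ez_k|^2-a\operatorname{Var}z_k$. Thus

$$\lambda_0\le1,\qquad\lambda_1=\langle Pz,z\rangle,\qquad\operatorname{Re}\lambda_k\ge-a\quad(k\ge1). \tag{5}$$

**Lemma 2.** *If $\rho_G(s)\ge-a$ for all $G$, then $\|K\|\le\alpha(a)$, where*

$$\alpha(a)=a\cot\frac{\pi a}{2(1+a)}\quad(0<a\le1),\qquad\alpha(0)=\frac2\pi. \tag{6}$$

*Moreover, $\alpha(a)\ge2/\pi$.*

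**Proof.** Let $a>0$ and $\delta=\pi a/(2+2a)$. Let $V$ be the sum of two independent variables uniform on $[-\delta,\delta]$. Its characteristic function is $\chi(\xi)=(\sin(\xi\delta)/(\xi\delta))^2\ge0$. Define

$$h(\theta)=\frac{E|\sin(\theta+V)|}{\chi(1)}\ \ge\ \frac{|E\sin(\theta+V)|}{\chi(1)}=|\sin\theta|.$$

From the expansion

$$|\sin\theta|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\theta}{4k^2-1}$$

we obtain $h(\theta)=h_0-\sum_{k\ge1}h_k\cos2k\theta$, where $h_0=2/(\pi\chi(1))$, $h_k\ge0$ and $\sum_{k\ge1}h_k=h_0-h(0)$. By (5),

$$|\langle Kz,z\rangle|=|\operatorname{Im}\lambda_1|\le\int h\,d\mu\le h_0+a\sum_{k\ge1}h_k=(1+a)h_0-ah(0). \tag{7}$$

The triangular density of $V$ gives $E|\sin V|=(2\delta-\sin2\delta)/(2\delta^2)$. Also $2(1+a)/\pi=a/\delta$. The right side of (7) is therefore

$$\frac a{\chi(1)}\cdot\frac{\sin2\delta}{2\delta^2}=a\cot\delta.$$

This also shows that $\alpha(a)\ge h_0\ge2/\pi$. The case $a=0$ follows by letting $a$ decrease to zero. □

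The use of a majorant with signed Fourier coefficients is Delsarte's method [2], and the averaging over $V$ resembles Onsager's smearing of charges [11].

To compare with Pick's inequality, let $\mathbf B$ be a real skew-symmetric $m\times m$ matrix with entries in $[-1,1]$ and zero row sums. Applying Lemma 2 to the transition matrix $(\mathbf 1\mathbf 1^{\mathrm T}-\mathbf I+\mathbf B)/(m-1)$ gives Pick's bound $\|\mathbf B\|\le\cot(\pi/(2m))$. In the lemma, the spectral quantity $1+1/a$ replaces the dimension $m$, and the joint distribution need not have a density.

### 2.3. Bounds for a mixture

We can now bound the effect of mixing.

**Theorem 1.** *Let $0\le a\le r\le1$. Every mixture $y$ of independent sources in $\mathcal C(a,r)$ satisfies*

$$R(y)\le r^2+\alpha(a)^2. \tag{8}$$

*In particular, $\Phi(0,r)\le r^2+4/\pi^2$.*

**Proof.** We have $\|S_j\|\le r$ and, by Lemma 2, $\|K_j\|\le\alpha(a)$. Since $r-r^2\le1/4<\alpha(a)^2$, both terms of the maximum in the second inequality of (3) are at most $r^2+\alpha(a)^2$. □

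The right side of (8) exceeds one when $r$ is near one, as it is for slowly varying signals. The next theorem covers that range.

**Theorem 2.** *Let $0\le a\le1/2$, $0\le r\le1$ and $d=\min(1-2a,1-r)$. Every mixture $y$ of independent sources in $\mathcal C(a,r)$ satisfies*

$$R(y)\le W(y)\le1-d/26. \tag{9}$$

**Proof.** By Lemma 1, it suffices to treat one source. Take a unit vector $z$, and put $\lambda=\lambda_1$ and $\varepsilon=1-|\lambda|$. We show that $\varepsilon\ge d/26$.

Suppose first that $\operatorname{Re}\lambda\le1/2$, so that $|\operatorname{Re}\lambda|\le1/2$. By the Cauchy–Schwarz inequality and (5),

$$(\operatorname{Im}\lambda)^2\le\int\sin^2\theta\,d\mu=\frac{\lambda_0-\operatorname{Re}\lambda_2}2\le\frac{1+a}2.$$

Hence $|\lambda|^2\le1-(1-2a)/4$ and $\varepsilon\ge(1-2a)/8$.

Suppose next that $\operatorname{Re}\lambda>1/2$. Replacing $z$ by $\bar z$ if necessary, we may assume $\phi=\arg\lambda\in[0,\pi/3)$. If $\phi=0$, then $\varepsilon\ge1-r$. Otherwise, choose an integer $N\ge3$ and $k\in\{N,N+1\}$ such that

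$$\frac\pi{N+1}<\phi\le\frac\pi N,\qquad\left|\phi-\frac\pi k\right|\le\frac\pi{2N(N+1)}.$$

The inequality $1-\cos kx\le k^2(1-\cos x)$, with $x=\theta-\pi/k$, reads

$$1+\cos k\theta\le k^2(1-\cos(\theta-\pi/k)).$$

We integrate it against $\mu$ and add $1-\lambda_0\le k^2(1-\lambda_0)$. Using (5), we obtain

$$\frac12\le1-a\le k^2\left(1-|\lambda|\cos(\phi-\pi/k)\right)\le(N+1)^2\varepsilon+\frac{\pi^2}{8N^2}.$$

Thus $(N+1)^2\varepsilon\ge1/2-\pi^2/72>9/25$. It follows that

$$\frac{\phi^2}2\le\frac{\pi^2}{2N^2}\le\frac{8\pi^2}{9(N+1)^2}<25\varepsilon.$$

Finally, $1-r\le1-\operatorname{Re}\lambda\le\varepsilon+\phi^2/2\le26\varepsilon$. □

Theorem 2 also has a consequence for stationary Markov chains, with $\tau=1$. The power inequality $w(P^k)\le w(P)^k$ [12] and the standard bound $\|T\|\le2w(T)$ give

$$\|P^k\|\le2(1-d/26)^k\quad\text{on }L_0^2.$$

The usual passage from $S$ to a discrete-time convergence rate assumes a holding probability [3]; see also [1]. Here it suffices that the spectrum of $S$ on $L_0^2$ lies in $(-1/2,1)$. The deterministic cycle on three states shows that $-1/2$ cannot be included.

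## 3. Results on artificial signals

The results of this section concern exact expectations. We take $\tau=1$; any other lag is obtained by interleaving $\tau$ independent copies of each source. Below, $Z$ is standard Gaussian with law $\gamma$.

### 3.1. Random sawtooth signals

Two identically distributed sources already attain the bound of Theorem 1.

**Theorem 3.** *The equality $\Phi(a,r)=r^2+\alpha(a)^2$ holds, and is attained with two sources, in each of the following cases:*

(a) *$a=0$ and $0\le r\le1/2$;*

(b) *$a\in\{1/3,1/4,1/5,\ldots\}$ and $a\le r\le(1-a)/2$;*

(c) *$a=r=1/2$.*

*Moreover, for every $r\in[0,1]$, we have $\Phi(a,r)=1$ if $a\ge1/2$, and*

$$\tfrac1{26}\min(1-2a,1-r)\le1-\Phi(a,r)\le2\min(1-2a,1-r)\quad\text{if }a\le1/2. \tag{10}$$

**Proof.** Consider the walk $\vartheta(t)=\vartheta(t-1)+U(t)\pmod{2\pi}$ with i.i.d. steps, started from the uniform law on the circle or on a finite subgroup. Represent $\vartheta$ in $[0,2\pi)$, let $\sigma^2$ be its variance and put $s=(\vartheta-E\vartheta)/\sigma$.

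The nontrivial characters $e^{\mathrm ik\vartheta}$ form an orthonormal eigenbasis of $P$, with eigenvalues $Ee^{\mathrm ikU}$. Hence $s\in\mathcal C(a,r)$ if $-a\le E\cos kU\le r$ for all these characters.

For two independent copies, take $y=(s_1-s_2)/\sqrt2$ and $G(u)=\cos(\sqrt2\sigma u)$. Then $G(y)=\cos(\vartheta_1-\vartheta_2)$. The phase difference is a walk with symmetric step $U_1-U_2$, so

$$\rho_G(y)=E\cos(U_1-U_2)=(E\cos U)^2+(E\sin U)^2. \tag{11}$$

(a) Use the whole circle, and let $U$ have density $(1+2r\cos\theta)/\pi$ on $[0,\pi]$. Then $E\cos U=r$, $E\cos kU=0$ for $k\ge2$, and $E\sin U=2/\pi$.

(b) Write $a=1/(m-1)$ and $c=2r/(1-a)\in[0,1]$. On the subgroup of order $2m$, let

$$\Pr(U=\pi j/m)=a\,(1+c\cos(\pi j/m)),\qquad j=1,\ldots,m-1.$$

The sum $C_k=a\sum_{j=1}^{m-1}\cos(k\pi j/m)$ equals $1$ if $2m$ divides $k$, equals $-a$ for other even $k$, and vanishes for odd $k$. Therefore

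$$E\cos kU=C_k+\tfrac c2(C_{k-1}+C_{k+1})$$

equals $r$ for $k\equiv\pm1\pmod{2m}$, and equals $-a$ or $-ca$ for the other nontrivial characters. Also $E\sin U=a\cot(\pi/(2m))=\alpha(a)$.

(c) For any $a\le1/2$, use the subgroup of order three. Let $U=2\pi/3$ with probability $2a$, and otherwise let $U$ be uniform on the subgroup. Then $S=-aI$, and (11) equals $4a^2$. Taking $a=1/2$ proves (c) and the assertion for $a\ge1/2$.

The left inequality in (10) is Theorem 2. For the right one, the last example gives $1-\Phi\le1-4a^2\le2(1-2a)$. A source that keeps its value with probability $r$ and is otherwise redrawn has $P=rI$, which gives $1-\Phi\le1-r$. □

In physical terms, the mixture contains a beat between two irregular oscillators. Their common drift cancels in the phase difference.

Neither Gaussian marginals nor information at other lags lowers the constant $4/\pi^2$.

**Corollary 1.** *There are pairs of independent ergodic sources with standard Gaussian marginals, having $\rho_G(s_j)=0$ for every $G$ at every positive lag, whose mixtures have lag-one coefficients arbitrarily close to $4/\pi^2$.*

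**Proof.** At each time, with probability $\beta>0$, redraw $\vartheta$ and $U$ independently and uniformly from the circle and from $[0,\pi]$. Otherwise keep $U$ and advance $\vartheta$ by $U$. The stationary version is ergodic because it regenerates. At lag $\tau$, the characters have eigenvalues $(1-\beta)^\tau Ee^{\mathrm ik\tau U}$, whose real parts vanish. For two copies, the calculation in (11) gives $4(1-\beta)^2/\pi^2$ at lag one.

Let $F_\omega$ be the distribution function of $\omega Z\bmod2\pi$. As $\omega\to\infty$, it tends uniformly to the uniform distribution function. Thus $\Theta(Z)=2\pi F_\omega(\omega Z\bmod2\pi)$ is exactly uniform and is uniformly close to $\omega Z\bmod2\pi$. Given the phase process, draw the values $s(t)$ independently from the law of $Z$ conditional on $\Theta(Z)=\vartheta(t)$. This makes the marginal Gaussian and only adds a zero block to $P$ at every lag. Finally, $\cos(\omega(s_1-s_2))$ is uniformly close to $\cos(\vartheta_1-\vartheta_2)$. Let $\omega\to\infty$ and $\beta\to0$. □

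### 3.2. Choice of the nonlinearity

So far the nonlinearity was adapted to the signals. We now fix it in advance.

**Theorem 4.** *Let $G$ be a nonconstant real $C^2$ function with $EG(Z)^2<\infty$.*

(a) *If $G''(u)=ce^{bu}$ for some real $b,c$, then $|\rho_G(y)|\le\max_jR(s_j)$ for all independent sources and all mixtures for which $\rho_G(y)$ is defined.*

(b) *Otherwise, there are two independent Markov sources with standard Gaussian marginals such that $R(s_1)=R(s_2)=0$ and $\rho_G((s_1+s_2)/\sqrt2)>0$. For them, $\Psi$ is not maximized at a source.*

*In particular, the only even functions in case (a) are the quadratics $Au^2+C$.*

**Proof.** (a) The function $G$ is a polynomial of degree at most two, or an exponential plus an affine function. In either case, every Hoeffding component of $G(y)$ is a product $F_J=\prod_{j\in J}f_j(s_j)$ of real zero-mean functions. Its term in (4) is $\prod_{j\in J}\langle S_jf_j,f_j\rangle$, whose modulus is at most $\|F_J\|^2\max_jR(s_j)$.

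(b) Let $M(u,v)$ be the $\{1,2\}$-component of $G((u+v)/\sqrt2)$ in $L^2(\gamma\otimes\gamma)$. Suppose that this kernel has rank at most one. Taking the mixed derivative in the sense of distributions shows that the continuous kernel $G''((u+v)/\sqrt2)$ also has rank at most one. Hence

$$G''(u+v)G''(0)=G''(u)G''(v)\quad\text{for all }u,v.$$

The continuous solutions are $G''(u)=ce^{bu}$, which are excluded. So $M$ has rank at least two.

By density, there are bounded real zero-mean functions $f_1,f_2$ such that the matrix with entries $M_{jk}=\iint M(u,v)f_j(u)f_k(v)\,d\gamma(u)d\gamma(v)$ is nonsingular. For small $\eta_1,\eta_2$, let $s_l$ be the stationary chain whose transition density with respect to $\gamma$ is

$$1+\eta_l\{f_1(u)f_2(v)-f_2(u)f_1(v)\}.$$

Then $S_l=0$. By (4), the autocovariance of $G((s_1+s_2)/\sqrt2)$ is $2\eta_1\eta_2\det(M_{jk})$, which is positive for a suitable choice of signs. □

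### 3.3. Convergence analysis of FastNA

Let $g=G'$. When the linear autocorrelations vanish, the one-unit iteration in [15, Eq. (15)] is

$$\hat{\mathbf p}=E\{\mathbf s\,g(y)G(y_\tau)+\mathbf s_\tau g(y_\tau)G(y)\}-E\{g'(y)G(y_\tau)+g'(y_\tau)G(y)\}\,\mathbf p,\qquad\mathbf p\leftarrow\hat{\mathbf p}/\|\hat{\mathbf p}\|. \tag{12}$$

The convergence theorem of [15] assumes independent sources, zero linear autocorrelations, and $\hat p_j\ne0$ at the $j$th coordinate vector. Its proof is local. The autocorrelation created by mixing can govern the iteration elsewhere.

**Theorem 5.** *For every $\beta>0$, there are two independent, identically distributed, ergodic Markov sources with standard Gaussian marginals that satisfy these assumptions for both $G(u)=\log\cosh u$ and $G(u)=u^2$, and have the following properties.*

(a) *All their nonlinear autocorrelation coefficients at lag one are nonnegative, and the square autocorrelation is positive.*

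(b) *For $G(u)=\log\cosh u$, the objective is larger at the four points $(\pm1,\pm1)/\sqrt2$ than at the sources. From a uniformly distributed initial vector, (12) converges to one of these points with probability at least $1-\beta$.*

(c) *For $G(u)=u^2$, (12) converges to a source from every initial vector except those four points.*

**Proof.** Let $f_1,f_3$ be bounded odd functions, and let $f_2$ be a bounded even function with $Ef_2(Z)=0$. We take $f_j$ close in $L^2(\gamma)$ to the Hermite polynomial $He_j$, where $He_1=u$, $He_2=u^2-1$ and $He_3=u^3-3u$. Each source has the transition density

$$1+\varepsilon f_2(u)f_2(v)+\eta\{f_1(u)f_3(v)-f_3(u)f_1(v)\} \tag{13}$$

with respect to $\gamma$. For small $\varepsilon,\eta>0$, this density is at least $1/2$, so the chain is ergodic. The autocovariance of a real function $f(s)$ is $\varepsilon(E\{f(Z)f_2(Z)\})^2$. This proves (a) and shows that the linear autocorrelation is zero.

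For a function $F$ of two variables, put $F_{jk}=E\{F(Z_1,Z_2)f_j(Z_1)f_k(Z_2)\}$, where $f_0=1$ and $Z_1,Z_2$ are independent copies of $Z$. Define

$$B(F,H)=\tfrac12E\{F(\mathbf s)H(\mathbf s_\tau)+H(\mathbf s)F(\mathbf s_\tau)\}.$$

The terms odd in $\eta$ cancel, which leaves

$$\begin{aligned}B(F,H)={}&F_{00}H_{00}+\varepsilon(F_{20}H_{20}+F_{02}H_{02})+\varepsilon^2F_{22}H_{22}\\&+\eta^2(F_{11}H_{33}+F_{33}H_{11}-F_{13}H_{31}-F_{31}H_{13}).\end{aligned} \tag{14}$$

Take $F(\mathbf u)=G(\mathbf p^{\mathrm T}\mathbf u)$ and $H(\mathbf u)=u_1g(\mathbf p^{\mathrm T}\mathbf u)-p_1g'(\mathbf p^{\mathrm T}\mathbf u)$. Then $\Psi=B(F,F)$ and $\hat p_1=2B(F,H)$. For every choice of the $f_j$, we have $F_{00}=EG(Z)$, and $H_{00}=0$ by Gaussian integration by parts.

For $G(u)=u^2$ and odd $j,k$, the arrays $F_{jk}$ and $H_{jk}$ are multiples of $E\{Zf_j(Z)\}E\{Zf_k(Z)\}$. The last term of (14) therefore vanishes, and so does $F_{22}$. We obtain $\hat p_j=4\varepsilon(E\{Z^2f_2(Z)\})^2p_j^3$, which proves (c).

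Now let $G(u)=\log\cosh u$ and $G_l=EG^{(l)}(Z)$. We have

$$G''(u)=\int_0^\infty\frac{\omega\cos\omega u}{\sinh(\pi\omega/2)}\,d\omega,\qquad G_{2+2j}=(-1)^j\int_0^\infty\frac{\omega^{2j+1}e^{-\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega.$$

The strict Cauchy–Schwarz inequality gives $\Delta=G_2G_6-G_4^2>0$.

All derivatives of $\tanh$ are bounded, so $F$ and $H$ are $C^1$ functions of $\mathbf p$ with values in $L^2(\gamma\otimes\gamma)$. As $f_j\to He_j$, their coefficients therefore converge in $C^1$ on the unit circle. Gaussian integration by parts identifies the limits:

$$F_{jk}\to G_{j+k}\,p_1^jp_2^k,\qquad H_{jk}\to jG_{j+k}\,p_1^{j-1}p_2^k.$$

Fix $0<\kappa<1/8$ and set $\varepsilon=2\kappa\Delta\eta^2/G_2^2$. Choose first the $f_j$ close to $He_j$, and then $\eta$ small. By (14), the following relations hold with errors as small as we wish in $C^1$:

$$\frac{\Psi-G_0^2}{2\Delta\eta^2}\approx\kappa(p_1^4+p_2^4)+p_1^4p_2^4,\qquad\frac{\hat{\mathbf p}}{8\Delta\eta^2}\approx\begin{pmatrix}p_1^3(\kappa+p_2^4)\\p_2^3(\kappa+p_1^4)\end{pmatrix}. \tag{15}$$

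Thus $\hat p_j\ne0$ at the $j$th coordinate vector. The assertion about the objective follows from $\kappa/2+1/16>\kappa$.

The density (13) is invariant under $(u,v)\mapsto(-u,-v)$, so it suffices to study the iteration in the first quadrant. In terms of $v=p_2/p_1$, the limiting map in (15) is

$$T(v)=\frac{v^3(L+1)}{L+v^4},\qquad L=\kappa(1+v^2)^2.$$

For $v<1$, we always have $T(v)<1/v$. We have $T(v)>v$ exactly when $v^2>L$, that is, when $p_1^2p_2^2>\kappa$. The function $\varphi(x)=\log T(e^x)$ is odd, and

$$\varphi'(0)=3-\frac4{1+4\kappa}\in(-1,1).$$

On the compact symmetric interval of values $x=\log v$ for which $p_1^2p_2^2\ge2\kappa$, there is therefore a $q<1$ such that $|\varphi(x)|\le q|x|$.

On this interval, the actual update stays in the quadrant and is $C^1$-close to $\varphi$. It fixes $x=0$, because the two sources have the same law. For small enough errors in (15), each step thus multiplies $|x|$ by at most $(1+q)/2$, and the iteration converges to $p_1=p_2$. Finally, we choose $\kappa$ so small that the set $\{p_1^2p_2^2<2\kappa\}$ has probability at most $\beta$. □

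## 4. Concluding remarks

We have shown that mixing can turn the irreversible part of independent sources, which no real nonlinear autocorrelation of a single source detects, into nonlinear autocorrelation. When the coefficients of the sources lie in $[0,r]$ with $r\le1/2$, the largest coefficient of a mixture is exactly $r^2+4/\pi^2$. Outside the cases listed in Theorem 3, we have not determined $\Phi(a,r)$ exactly, although (10) determines $1-\Phi(a,r)$ within an absolute factor.

The form of $G$ therefore matters. The function log cosh, preferred in [15] for its resistance to outliers, is exposed to an effect to which $u^2$ is immune. The temporal dependence in Theorem 5 is weak, and we make no claim about how often the effect is significant in recorded data.

Finally, Lemma 1 indicates a remedy. If complex nonlinearities are allowed and the modulus of the correlation is maximized over them, no mixture can exceed the best source, whether or not the sources are reversible.
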